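\documentclass[preprint,authoryear,3p,fleqn]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\inner}[2]{\langle #1, #2 \rangle_{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{On the trade-off in asymptotic variance for reversible Markov chains without cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{WC} proved that the asymptotic variance of a finite reversible Markov chain cannot be uniformly reduced when its graph is a tree with at most one loop. We ask what an irreducible chain with the same invariant distribution can gain if it may be worse by a factor $1+\eps$ for every function. On $n$ states, if $\eps=o\big(1/(\log n\,(\log\log n)^3)\big)$, then no variance is reduced by more than a fraction $(3+o(1))\eps$, whether or not the competitor is reversible. The constant $3$ is optimal, and so is the range of $\eps$, up to the power of $\log\log n$. In particular, no bound independent of $n$ exists: for each $\eps\in(0,1]$ we construct trees on which a loss of at most $\eps$ divides the worst-case asymptotic variance by at least a constant times $\eps^2\log n$.
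\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation by a time average. Many chains share a given invariant distribution, and the functions of interest are often unknown when the chain is designed. It is therefore natural to compare chains on all functions at once.

Let $\pi$ be a positive probability distribution on a finite set $\I$, and let $X_0,X_1,\dotsc$ be an irreducible chain with transition matrix $P$ and invariant distribution $\pi$. The accuracy with which it estimates $\pi(f)=\sum_x\pi_xf(x)$ is measured by the asymptotic variance
\[
 \nu(f,P,\pi)=\lim_{m\to\infty}\frac1m\,\mathbb E\Big[\sum_{t=0}^{m-1}\big(f(X_t)-\pi(f)\big)\Big]^2 .
\]
For two reversible chains, \cite{Peskun} gave a sufficient condition for one variance to be at most the other for all $f$, and \cite{MG} gave a necessary and sufficient one; see also \cite{NR}. Optimal transition matrices for the worst case and the average case were studied by \cite{FHY} and \cite{CCHP}.

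Dropping reversibility usually helps. \cite{SGS} and \cite{CH} showed that an antisymmetric perturbation uniformly improves a reversible chain whose graph has a cycle, and \cite{HM} extended this comparison to general state spaces. \cite{WC} settled the opposite case, as conjectured by Chen and Hwang. If $P$ is reversible, its graph is a tree, and at most one of its diagonal entries is non-zero, then $\nu(f,P',\pi)\le\nu(f,P,\pi)$ for all $f$ forces $P'=P$.

That theorem forbids any loss, however small, and its proof propagates exact equalities from the leaves. Does its conclusion survive a small loss? Suppose that $P$ is such a chain on $n$ states and that $\nu(f,P',\pi)\le(1+\eps)\nu(f,P,\pi)$ for all $f$. Can $P'$ be much better than $P$ for some $f$? We are not aware of an earlier answer.

We show that the answer changes near $\eps=1/\log n$. If $\eps\log n\,(\log\log n)^3\to0$, the relative gain is at most $(3+o(1))\eps$ (Theorem~\ref{T1}), and a chain on five states shows that $3$ cannot be lowered (Theorem~\ref{T2}). If $\eps\to0$ but $\eps\log n\to\infty$, the gain can be an unbounded multiple of $\eps$. For fixed $\eps$ and suitable large trees, even the worst-case variance can be divided by an arbitrarily large factor (Theorem~\ref{T3}).

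Section~2 collects notation and known facts. Section~3 contains the lower bound and the two examples, and Section~4 says what remains open.

\section{Preliminaries}

All chains are finite and irreducible. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\begin{definition}
A \emph{tree chain} is a reversible chain whose graph, with loops ignored, is a tree, and whose transition matrix has at most one non-zero diagonal entry. Its \emph{root} $r$ is the state with $p_{rr}>0$, or any chosen state if there is none.
\end{definition}

\begin{definition}
Let $P$ and $P'$ have invariant distribution $\pi$. We say that $P'$ has \emph{loss at most $\eps$} if $\nu(f,P',\pi)\le(1+\eps)\nu(f,P,\pi)$ for every real function $f$. Its \emph{gain} is the supremum of $1-\nu(f,P',\pi)/\nu(f,P,\pi)$ over all $f$ with $\nu(f,P,\pi)>0$. We write $\Gamma(n,\eps)$ for the supremum of the gain over all tree chains $P$ with at most $n$ states and all $P'$ with loss at most $\eps$.
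\end{definition}

Put $D=\diag(\pi)$, $Q=DP$ and $L=D-Q$. It is convenient to let $\pi$ have any total mass. A chain is then the same as an irreducible non-negative matrix $Q$ whose row sums and column sums both equal $\pi$. For a vector $\mu$ with sum zero, define
\begin{equation}\label{V}
 V(\mu)=2\mu^Tg-\sum_{x\in\I}\frac{\mu_x^2}{\pi_x},\qquad\text{where } Lg=\mu .
\end{equation}
Primes denote the same objects for $P'$.

\begin{lem}\label{Lvar}
Let $\pi(f)=0$. Then $V(Df)$ is the asymptotic variance of $f$ times the total mass of $\pi$. If $T_x^+$ is the first return time to $x$ and $S=\sum_{t<T_x^+}f(X_t)$, then $\mathbb E_xS=0$ and $V(Df)=\pi_x\mathbb E_xS^2$.
\end{lem}

\begin{proof}
See Sections 17.2 and 17.4 of \cite{MT}.
\end{proof}

Thus loss at most $\eps$ means $V'\le(1+\eps)V$. We use the seminorm given by
\begin{equation}\label{norm}
 \|g\|^2=V(Lg)=\inner gg-\inner{Pg}{Pg}=\sum_{x,y}Q_{xy}\big(g(y)-Pg(x)\big)^2,
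\end{equation}
where $\inner gh=\sum_x\pi_xg(x)h(x)$. By \eqref{V}, and because the last sum is a sum of conditional variances,
\begin{equation}\label{basic}
 \|g\|^2\le2g^TLg,\qquad \big\|\,|g|\,\big\|\le\|g\| .
\end{equation}
For a tree chain with $p_{rr}>0$, the seminorm vanishes only on constants.

To \emph{ground} at a state is to delete its row and column from all matrices and to consider only functions vanishing there. The grounded $L$ and its principal submatrices have entrywise non-negative inverses. A vector $\mu$ on the remaining states is identified with its extension of sum zero, and the first term in \eqref{V} becomes $2\mu^TL^{-1}\mu$.

\begin{lem}\label{Lops}
The inequality $V'\le(1+\eps)V$ is preserved when the same number $t\ge0$ is added to $Q_{rr}$ and $Q'_{rr}$. It is also preserved when both chains are \emph{restricted} to a set $J$, that is, watched only during their visits to $J$. Restriction does not change $V(\mu)$ or $V'(\mu)$ for $\mu$ supported on $J$.
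\end{lem}

\begin{proof}
The first operation leaves $L$ and $L'$ unchanged, so it adds the same non-negative term $\mu_r^2\big(\pi_r^{-1}-(\pi_r+t)^{-1}\big)$ to $V$ and $V'$. The second keeps the weights $\pi_x$, $x\in J$, and replaces $L$ by its Schur complement $L_J$. If $\mu$ is supported on $J$ and $Lg=\mu$, then $L_J(g|_J)=\mu|_J$. The same holds for $L'$.
\end{proof}

\begin{lem}\label{Ltwo}
Let $B\ge0$ and $B'\le(1+\eps)B$ be quadratic forms on $U_1\oplus U_2$, where $U_1$ and $U_2$ are $B$-orthogonal. If $B'\ge(1-a_i)B$ on $U_i$ with $a_i\ge0$, then $B'\ge(1-\eps-a_1-a_2)B$.
\end{lem}

\begin{proof}
The form $A=(1+\eps)B-B'$ is non-negative. Hence
\[
 A(u_1+u_2)\le\big(\sqrt{A(u_1)}+\sqrt{A(u_2)}\big)^2\le(2\eps+a_1+a_2)\big(B(u_1)+B(u_2)\big)
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{Lmat}
Let $n\ge16$, and let $\rho$ be the distance in a tree with at most $2n$ vertices and positive edge lengths. There are a map $\Psi$ into a Euclidean space and a number $K\ge1$ with $K^2\le C\log\log n$ such that $\rho(x,y)\le|\Psi(x)-\Psi(y)|\le K\rho(x,y)$ for all $x,y$.
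\end{lem}

\begin{proof}
See \cite{Mat}.
\end{proof}

\section{Main result}

We begin with the lemmas needed for the lower bound. A \emph{pair} consists of a tree chain $Q$ with $Q_{rr}>0$ and an arbitrary chain $Q'$ with the same $\pi$. For a pair, put
\[
 \Delta=Q'-Q=L-L',\qquad\Delta(g,h)=g^T\Delta h,
\]
and let $\xi\ge0$ be the least number such that $|\Delta(g,h)|\le\xi\|g\|\|h\|$ for all $g,h$. It is finite because the rows and columns of $\Delta$ sum to zero. We fix $n\ge16$ and write $\Lambda=\log n\,(\log\log n)^2$.

We first show that a small loss excludes a whole interval of values of $\xi$. An induction on the tree then shows that $\xi$ lies below this interval.

\begin{lem}\label{Lpert}
Suppose that $\xi\le1/4$ and $L'g'=Lg$. Then $\|g'-g\|\le4\xi\|g\|$ and
\[
 |V'(Lg)-V(Lg)-2\Delta(g,g)|\le8\xi^2\|g\|^2 .
\]
In particular $|V'-V|\le4\xi V$.
\end{lem}

\begin{proof}
The function $h=g'-g$ satisfies $Lh=\Delta g'$. By \eqref{basic}, $\|h\|^2\le2\Delta(h,g')\le2\xi\|h\|(\|g\|+\|h\|)$, so $\|h\|\le4\xi\|g\|$. By \eqref{V} and the symmetry of $L$, we have $V'(Lg)-V(Lg)=2g^TLh=2\Delta(g,g)+2\Delta(g,h)$.
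\end{proof}

The next lemma is the source of the constant $3$.

\begin{lem}\label{Lthree}
If $\lambda\ge0$ and $\Delta(g,g)\le\lambda\|g\|^2$ for all $g$, then $\Delta(g,g)\ge-3\lambda\|g\|^2$ for all $g$.
\end{lem}

\begin{proof}
We may assume $g(r)=0$. Let $\sigma(x)=\pm1$ according to the parity of the distance from $x$ to $r$. The neighbors of any state in the tree have equal parity, so $\|\sigma g\|=\|g\|$. The form
\[
 A(g)=\tfrac12\big[\Delta(g,g)+\Delta(\sigma g,\sigma g)\big]=\sum_{\sigma(x)=\sigma(y)}Q'_{xy}\,g(x)g(y)
\]
has non-negative coefficients. Therefore $A(g)\ge-A(|g|)\ge-\lambda\|g\|^2$ by \eqref{basic}. Finally, $\Delta(g,g)=2A(g)-\Delta(\sigma g,\sigma g)$.
\end{proof}

To control the antisymmetric part of $\Delta$ we need a statement about weighted graphs. In it, every path $\gamma$ of a tree is given an arbitrary orientation, and $\phi(\gamma)$ denotes the increment of a function $\phi$ along $\gamma$. Edges are paths of one step.

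\begin{lem}\label{Ltree}
In a tree with at most $2n$ vertices, let the edges have weights $q_e>0$ and the paths have weights $w_\gamma\ge0$. Put $\E_q(\phi)=\sum_eq_e\phi(e)^2$ and $\E_w(\phi)=\sum_\gamma w_\gamma\phi(\gamma)^2$. Suppose that $|\E_w-\E_q|\le\lambda\E_q$, where $0<\lambda\le1/2$. Then for all edge lengths $d_e\ge0$, with $d_\gamma=\sum_{e\in\gamma}d_e$,
\[
 \sum_\gamma w_\gamma d_\gamma^2\le\Big(1+C\lambda\sqrt{\Lambda\log(1/\lambda)}\Big)\sum_eq_ed_e^2 .
\]
\end{lem}

\begin{proof}
By continuity and scaling, assume that all $d_e>0$ and $\sum_eq_ed_e^2=1$. Let $\rho$ be the resulting distance, and let $M$ be the symmetric bilinear form of $\E_w-\E_q$. We apply these forms to vector-valued functions coordinate by coordinate.

Let $\chi_e$ be the indicator of one side of $e$, and put $W_e=\sum_{\gamma\ni e}w_\gamma=\E_w(\chi_e)$. The functions $\chi_e/\sqrt{q_e}$ are orthonormal for $\E_q$. Hence
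\begin{equation}\label{rows}
 |W_e-q_e|\le\lambda q_e,\qquad\sum_e\frac{|M(\chi_e,\Phi)|^2}{q_e}\le\lambda^2\E_q(\Phi)
\end{equation}
for every vector-valued $\Phi$. Define $b_\gamma=\sum_{e\in\gamma}d_e\min(d_e,d_\gamma-d_e)$. We first prove that
\begin{equation}\label{B}
 \sum_\gamma w_\gamma b_\gamma\le C\lambda\sqrt{\log n\,\log(1/\lambda)} .
\end{equation}

Let $R$ range over the integer powers of $2$ in $[\lambda\min_ed_e,\max_ed_e]$. For each $R$, contract the edges shorter than $R/(4n)$, a standard device in metric embedding. This decreases distances by less than $R/2$. Regard the result as a union of intervals, and attach a half-line at one vertex. Put $\zeta(t)=\sqrt{12}\max(0,\min(t,1-t))$. For a vertex $x$, let $\Phi_R(x)$ be the function equal to $\sqrt{4/R}\,\zeta(4t/R)$ at distance $t$ along the ray from $x$ to infinity, and equal to zero off that ray. It is a unit vector in $L^2$ of the length measure. Supports are disjoint for distant vertices, so
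\begin{equation}\label{orth}
 \langle\Phi_R(x),\Phi_R(y)\rangle=0\quad\text{if }\rho(x,y)\ge R .
\end{equation}
At the two ends of an edge $e$, these functions are translates along one ray. Thus $|\Phi_R(e)|\le\min(2,14d_e/R)$, and $\Phi_R(e)=0$ if $R>4nd_e$. It follows that the direct sum $\Phi=\bigoplus_RR\,\Phi_R$ satisfies $|\Phi(e)|^2\le Cd_e^2\log n$, and so $\E_q(\Phi)\le C\log n$.

Fix an edge $e=\{u,v\}$ with $\chi_e(v)=1$, and a scale $R\le d_e$. Consider
\[
 \theta(x)=\langle\Phi_R(u)-\Phi_R(v),\Phi_R(x)\rangle+2\chi_e(x)-1 .
\]
On the side of $v$, \eqref{orth} gives $\theta(x)=1-\langle\Phi_R(v),\Phi_R(x)\rangle$. This is non-negative, vanishes at $v$, and equals $1$ when $\rho(v,x)\ge R$. The same is true of $-\theta$ on the side of $u$. In particular $\theta(e)=0$, so only $\E_w$ contributes to $M(\chi_e,\theta)$. Hence
\[
 \sum_{\gamma\ni e:\ d_\gamma-d_e\ge2R}w_\gamma\le M(\chi_e,\theta)\le\sqrt2\,|M(\chi_e,\Phi_R)|+2\lambda q_e .
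\]
If $y=\min(d_e,d_\gamma-d_e)$ is at least $4\lambda d_e$, then some scale $R\in[\lambda d_e,d_e]$ has $2R\le y\le4R$. There are at most $C\log(1/\lambda)$ scales in this interval. Multiplying the last display by $4R$ and summing over them gives
\[
 \sum_{\gamma\ni e}w_\gamma\min(d_e,d_\gamma-d_e)\le C\lambda q_ed_e+C\sqrt{\log(1/\lambda)}\,|M(\chi_e,\Phi)| .
\]
Now multiply by $d_e$ and sum over $e$. The Cauchy--Schwarz inequality and \eqref{rows} yield \eqref{B}.

Next take $\Psi$ and $K$ from Lemma~\ref{Lmat}. We claim that every path satisfies
\begin{equation}\label{path}
 d_\gamma^2-\sum_{e\in\gamma}d_e^2\le|\Psi(\gamma)|^2-\sum_{e\in\gamma}|\Psi(e)|^2+6K^2b_\gamma .
\end{equation}
If no edge of $\gamma$ is longer than $d_\gamma/2$, then $b_\gamma=\sum_{e\in\gamma}d_e^2$, and \eqref{path} follows from $|\Psi(\gamma)|\ge d_\gamma$ and $|\Psi(e)|\le Kd_e$. If $d_e>d_\gamma/2$ for some $e\in\gamma$, the left side is at most $3d_e(d_\gamma-d_e)\le3b_\gamma$. Expanding the square shows that the first two terms on the right are together at least $-K^2$ times the left side, so \eqref{path} holds again.

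Summing \eqref{path} with weights $w_\gamma$ and using \eqref{rows}, we obtain
\[
 \sum_\gamma w_\gamma d_\gamma^2\le1+\lambda+2\lambda K^2+6K^2\sum_\gamma w_\gamma b_\gamma .
\]
Together with \eqref{B}, this proves the lemma.
\end{proof}

\begin{lem}\label{Lgap}
There is an absolute constant $C_0\ge1$ with the following property. If a pair on at most $n$ states has loss at most $\eps\in(0,1/60]$ and $\xi\le\sqrt\eps$, then $\xi\le C_0\,\eps\sqrt{\Lambda\log(1/\eps)}$.
\end{lem}

\begin{proof}
Lemma~\ref{Lpert} gives $\Delta(g,g)\le5\eps\|g\|^2$. By Lemma~\ref{Lthree} and polarization,
\begin{equation}\label{sym}
 |\Delta(g,h)+\Delta(h,g)|\le30\eps\|g\|\|h\| .
\end{equation}
Form a graph with two vertices $x^+,x^-$ for each state $x$, and an edge $e=\{x^+,y^-\}$ of weight $q_e=Q_{xy}$ whenever $Q_{xy}>0$. It consists of two copies of the original tree joined by the edge $\{r^+,r^-\}$, so it is a tree. Give the path from $x^+$ to $y^-$ the weight $(Q'_{xy}+Q'_{yx})/2$, and all other paths weight zero.

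Let $\phi=(g,h)$ denote the function with $\phi(x^+)=g(x)$ and $\phi(y^-)=h(y)$. By \eqref{norm} and the symmetry of $Q$, we have $\E_q(\phi)\ge\max(\|g\|^2,\|h\|^2)$. Also $\E_w(\phi)-\E_q(\phi)=-\Delta(g,h)-\Delta(h,g)$. By \eqref{sym}, Lemma~\ref{Ltree} applies with $\lambda=30\eps$.

Put $\ell_e(x,y)=(-1)^{j-1}$ if $e$ is the $j$th edge on the path from $x^+$ to $y^-$, and $\ell_e(x,y)=0$ if $e$ is not on that path. Then $\ell_e(x,y)=\chi(x^+)-\chi(y^-)$, where $\chi$ is the indicator of the side of $e$ that contains its $+$ end. Since $Q$ and $Q'$ have the same row and column sums,
\begin{equation}\label{flux}
 \sum_{x,y}Q'_{xy}\ell_e(x,y)=\sum_{x,y}Q_{xy}\ell_e(x,y)=q_e .
\end{equation}

Now let $\|g\|=\|h\|=1$. Put $\phi_1=(g,Pg)$, $\phi_2=(Ph,h)$ and $d_e=\big(\phi_1(e)^2+\phi_2(e)^2\big)^{1/2}$, so that $\sum_eq_ed_e^2=2$. By \eqref{flux}, $\Delta(g,h)=\sum_{x,y}Q'_{xy}A_{xy}$, where
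\[
 A_{xy}=g(x)h(y)-\sum_{e=\{a^+,b^-\}}\ell_e(x,y)\,g(a)h(b).
\]
Write the path from $x^+$ to $y^-$ as $z_0^+,z_1^-,\dotsc,z_{2m+1}^-$, with edge lengths $d_1,\dotsc,d_{2m+1}$ and total length $d_{xy}$. Summation by parts gives
\[
 A_{xy}=\sum_{i=1}^m\big(g(z_0)-g(z_{2i})\big)\big(h(z_{2i+1})-h(z_{2i-1})\big).
\]
Therefore
\[
 |A_{xy}|\le\sum_{i=1}^m(d_1+\dotsb+d_{2i})(d_{2i}+d_{2i+1})=\frac12\Big[d_{xy}^2-\sum_e\ell_e(x,y)d_e^2\Big].
\]
Using \eqref{flux} again, we get $2|\Delta(g,h)|\le\sum_{x,y}Q'_{xy}d_{xy}^2-2$. The same argument for the transpose of $Q'$ shows that $0\le\sum_{x,y}Q'_{yx}d_{xy}^2-2$. Averaging the two and applying Lemma~\ref{Ltree},
\[
 |\Delta(g,h)|\le\sum_\gamma w_\gamma d_\gamma^2-2\le C\eps\sqrt{\Lambda\log(1/\eps)},
\]
as required.
\end{proof}

The next two lemmas are the induction steps. Each loses a constant factor, which Lemma~\ref{Lgap} will recover.

\begin{lem}\label{Lglue}
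Consider a pair with $p_{rr}\ge1/2$ and loss at most $\delta\le1/100$. Suppose that $F=\I\setminus\{r\}$ splits into non-empty sets $F_1,F_2$ with no edge of the tree between them. If the restrictions to $F_1\cup\{r\}$ and $F_2\cup\{r\}$ both have $\xi\le\delta$, then the pair has $\xi\le C\delta$.
\end{lem}

\begin{proof}
Both restrictions of $Q$ are tree chains with root $r$. We mark their data by the subscripts $1$ and $2$, and ground at $r$. Then $L=\diag(L_1,L_2)$. The submatrix $P_F$ of $P$ is a self-adjoint contraction for $\inner\cdot\cdot$. Put
\[
 \|g\|_\circ^2=\inner g{(I-P_F^2)g}=\|g\|^2+\pi_r\big(Pg(r)\big)^2 .
\]
The term $x=y=r$ in \eqref{norm} shows that $\|g\|_\circ^2\le3\|g\|^2$. The form $\|\cdot\|_\circ^2$ is additive over $F_1$ and $F_2$, and dominates $\|\cdot\|_i^2$ on $F_i$. Hence $\Delta_\circ=\diag(\Delta_1,\Delta_2)$ satisfies $|\Delta_\circ(g,h)|\le3\delta\|g\|\|h\|$. It remains to bound
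\[
 H=\Delta_\circ-\Delta=L'-\diag(L_1',L_2')=
 \begin{pmatrix}Q'_{12}(L'_{22})^{-1}Q'_{21}&-Q'_{12}\\-Q'_{21}&Q'_{21}(L'_{11})^{-1}Q'_{12}\end{pmatrix},
\]
where double subscripts denote blocks.

By \eqref{V}, $\mu^T(L')^{-1}\mu\le(1+\delta)\mu^TL^{-1}\mu$ for all $\mu$. For $\mu$ supported on one $F_i$, Lemmas~\ref{Lops} and~\ref{Lpert} give the opposite inequality with the factor $1-4\delta$. Lemma~\ref{Ltwo} therefore gives $\mu^T(L')^{-1}\mu\ge(1-9\delta)\mu^TL^{-1}\mu$ for all $\mu$. Taking $\mu=L'g$,
\[
 (g^TL'g)^2\le(g^TLg)(\mu^TL^{-1}\mu)\le\frac{(g^TLg)(g^TL'g)}{1-9\delta}.
\]
So $-\Delta(g,g)\le C\delta\,g^TLg$, and by \eqref{basic} also $g^THg\le C\delta\,g^TLg$.

Changing the sign of $g$ on $F_2$ preserves $g^TLg$ and replaces $H$ by its entrywise absolute value $|H|$. Thus $g^T|H|g\le C\delta\,g^TLg$ for all $g$. Given $\|g\|=\|h\|=1$, put $z=|g|+|h|$ and $k=(I+P_F)z\ge z$. Then
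\[
 |g^THh|\le k^T|H|k\le C\delta\inner z{(I+P_F)^2(I-P_F)z}\le2C\delta\|z\|_\circ^2 .
\]
Since $\|z\|_\circ^2\le12$ by \eqref{basic}, the proof is complete.
\end{proof}

\begin{lem}\label{Lext}
Consider a pair with $p_{rr}\ge1/2$ and loss at most $\delta\le1/100$. Suppose that $r$ has exactly one neighbor $v$ in the tree. If the restriction to $\I\setminus\{r\}$ has $\xi\le\delta$, then the pair has $\xi\le C\delta$.
\end{lem}

\begin{proof}
Put $q=Q_{rv}$ and $p=q/\pi_r\le1/2$. The restriction of $Q$ is a tree chain with root $v$ and a loop of weight $q$. We mark its data by the subscript $1$.

Let $g_0$ be the indicator of the states at odd distance from $r$. The function $(I-P)g_0$ equals $-p$ at $r$ and is integer-valued elsewhere. Its sum over an excursion of $P'$ from $r$ is therefore $N-p$, where $N$ is an integer with mean $p$. Since $N^2\ge N$, Lemma~\ref{Lvar} gives
\[
 V'(Lg_0)\ge\pi_rp(1-p)=V(Lg_0).
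\]
If $g(r)=g(v)$, then $Lg$ vanishes at $r$, and $V'(Lg)\ge(1-4\delta)V(Lg)$ by Lemmas~\ref{Lops} and~\ref{Lpert}. Such a $g$ contributes only terms with $x\ne r$ to \eqref{norm}, whereas $g_0$ contributes only terms with $x=r$. So Lemma~\ref{Ltwo} applies and gives
\begin{equation}\label{twosided}
 |V'-V|\le5\delta V .
\end{equation}

Now ground at $v$ and list $r$ last. Put $q'=L'_{rr}>0$, and define the non-negative vectors $a_x=Q'_{xr}/q'$ and $b_x=Q'_{rx}/q'$ for $x\ne r,v$. With $G=(L_1')^{-1}$, we have $L=\diag(L_1,q)$ and
\[
 L'=\begin{pmatrix}L_1'+q'ab^T&-q'a\\-q'b^T&q'\end{pmatrix},\qquad
 (L')^{-1}=\begin{pmatrix}G&Ga\\b^TG&1/q'+b^TGa\end{pmatrix}.
\]
The vectors $(L_1g,0)$ and $(0,1)$ have $V=\|g\|_1^2$ and $V\le2/q$ respectively. Applying \eqref{twosided} and its polarization to them,
\begin{equation}\label{ab}
 |a^TG^TL_1g+b^TGL_1g|\le\frac{8\delta}{\sqrt q}\|g\|_1,\qquad
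 \Big|\frac1{q'}+b^TGa-\frac1q\Big|\le\frac{5\delta}q .
\end{equation}

Let $\theta$ be the maximum of $(a+b)^Tg$ over $\|g\|_1\le1$. As $a,b\ge0$, \eqref{basic} shows that $|a^Tg|$ and $|b^Tg|$ are both at most $\theta\|g\|_1$. By Lemma~\ref{Lpert}, applied to $Q_1'$ and to its transpose, $GL_1g$ and $G^TL_1g$ are within $4\delta\|g\|_1$ of $g$. The first inequality in \eqref{ab} then gives $\theta\le8\delta\theta+8\delta/\sqrt q$, so $\theta\le9\delta/\sqrt q$.

For $z=Ga$ we have $\frac12\|z\|_1^2\le z^TL_1z=a^Tz+\Delta_1(z,z)$, whence $\|z\|_1\le4\theta$ and $|b^TGa|\le4\theta^2$. The second inequality in \eqref{ab} now gives $|1/q'-1/q|\le9\delta/q$, so $|q'-q|\le C\delta q$.

Finally, write $g=(g_1,g_r)$ and $h=(h_1,h_r)$. Then
\begin{align*}
 |\Delta(g,h)|&=\big|\Delta_1(g_1,h_1)+qg_rh_r-q'(g_r-a^Tg_1)(h_r-b^Th_1)\big|\\
 &\le C\delta\big(\|g_1\|_1+\sqrt q\,|g_r|\big)\big(\|h_1\|_1+\sqrt q\,|h_r|\big).
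\end{align*}
The terms with $x=r$ in \eqref{norm} give $q(1-p)g_r^2\le\|g\|^2$. By \eqref{basic}, $\|g_1\|_1=\|(g_1,0)\|\le\|g\|+\sqrt{2q}\,|g_r|$. Hence $|\Delta(g,h)|\le C\delta\|g\|\|h\|$.
\end{proof}

\begin{thm}\label{T1}
There are absolute constants $c,C>0$ such that the following holds. Let $n\ge16$ and $0<\eps\le1/2$ satisfy
\[
 \omega:=\eps\log(1/\eps)\,\log n\,(\log\log n)^2\le c .
\]
Let $P$ be a tree chain with at most $n$ states. Let $P'$ be any irreducible chain with the same invariant distribution and loss at most $\eps$. Then
\[
 \nu(f,P',\pi)\ge\big(1-(3+C\omega)\eps\big)\,\nu(f,P,\pi)\quad\text{for every }f .
\]
Moreover, the operator norm of $P'-P$ on $L^2(\pi)$ is at most $C\sqrt{\omega\eps}$.
\end{thm}

\begin{proof}
Put $\delta=C_0\sqrt{\omega\eps}$. Since $\eps\le\omega\le c$, we have $\eps\le\delta\le C_0\sqrt c\,\sqrt\eps$. Choose $c$ so small that $\delta\le1/100$ and $C_1\delta<\sqrt\eps$, where $C_1\ge1$ is a constant valid in Lemmas~\ref{Lglue} and~\ref{Lext}.

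We show by induction on the number of states that every pair with at most $n$ states and loss at most $\eps$ has $\xi\le\delta$. For one state, $\Delta=0$. Otherwise add $t\ge0$ to $Q_{rr}$ and $Q'_{rr}$, and let $\xi_t$ be the resulting value of $\xi$. This leaves $\Delta$ unchanged and changes the norm continuously, so $\xi_t$ is continuous on $[0,\infty)$. By Lemmas~\ref{Lops} and~\ref{Lgap}, it takes no value in $(\delta,\sqrt\eps\,]$. For large $t$ we have $p_{rr}\ge1/2$. The induction hypothesis and either Lemma~\ref{Lglue} or Lemma~\ref{Lext}, according to the number of neighbors of $r$, then give $\xi_t\le C_1\delta<\sqrt\eps$. By continuity, $\xi_0\le\delta$.

For such a pair, Lemma~\ref{Lpert} gives $2\Delta(g,g)\le(\eps+8\delta^2)\|g\|^2$. Lemmas~\ref{Lthree} and~\ref{Lpert} then give
\[
 V'\ge(1-3\eps-32\delta^2)V .
\]
Also $|\inner g{(P'-P)h}|\le\delta\|g\|\|h\|$ and $\|g\|^2\le\inner gg$. This proves both assertions when $p_{rr}>0$. When $p_{rr}=0$, add $t>0$ to $Q_{rr}$ and $Q'_{rr}$ and let $t\to0$.
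\end{proof}

\begin{rmk}
Letting $\eps\to0$ in the last assertion recovers Theorem~1 of \cite{WC}.
\end{rmk}

\begin{rmk}
If the tree is a path rooted at one end, Theorem~\ref{T1} holds with $\omega=\eps$, whatever the number of states. Indeed, the induction stays among such paths, and the tree built in Lemma~\ref{Lgap} is again a path. On a path, Lemma~\ref{Ltree} holds with the factor $1+\lambda$: take $\phi$ to be the distance from one end.
\end{rmk}

We now show that neither the constant $3$ nor the factor $\log n$ can be improved.

\begin{thm}\label{T2}
For each fixed $n\ge5$, $\Gamma(n,\eps)/\eps\to3$ as $\eps\to0$.
\end{thm}

\begin{proof}
Theorem~\ref{T1} gives the upper bound. For the lower bound, take the path $u_1,v_1,r,v_2,u_2$ with symmetric weights $Q_{u_iv_i}=s^2$, $Q_{v_ir}=1$ and $Q_{rr}=1/s$. Let $\Delta_0$ be the symmetric matrix with quadratic form
\[
 s^2(g_{u_1}-g_{v_2})(g_{u_2}-g_{v_1})+(g_{v_1}-g_r)(g_{v_2}-g_r)-s(g_{u_1}-g_{u_2})(g_{v_1}-g_{v_2}).
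\]
Its rows sum to zero and its negative entries lie on edges of the path. So $Q'=Q+t\Delta_0$ is a chain for small $t>0$.

Set $g_r=0$, $x_i=sg_{u_i}$ and $y_i=g_{v_i}$. As $s\to0$, the quadratic forms in these coordinates converge:
\begin{align*}
 \|g\|^2&\to x_1^2+x_2^2+y_1^2+y_2^2,\\
 2\Delta_0(g,g)&\to x_1^2+x_2^2+y_1^2+y_2^2-(x_1-x_2+y_1-y_2)^2 .
\end{align*}
Hence the range $[-m_s,M_s]$ of $2\Delta_0(g,g)/\|g\|^2$ tends to $[-3,1]$. Fix a small $s$ and take $t=\eps/(M_s+s)$. By Lemma~\ref{Lpert}, for small $\eps$ the loss is at most $\eps$ and the gain is $m_st+O(t^2)$. Now let $s\to0$.
\end{proof}

In the second example each leaf is entered from one side and left to the other, so that it carries the chain in a definite direction. This resembles the lifted walk of \cite{DHN}, except that no state is added. The gain comes from first differences along a path, and these add up over dyadic scales. The loss comes from second differences, which do not. The same contrast is familiar from the smooth functions of \cite{Zyg}.

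\begin{thm}\label{T3}
Let $0<\eps\le1$ and let $k\ge1$ be an integer. There are a tree chain $P$ with zero diagonal and at most $4^{k+1}$ states, and a chain $P'$ with the same invariant distribution and loss at most $\eps$, such that
\[
 \nu(f,P',\pi)\le\frac{\nu(f,P,\pi)}{1+\eps^2k/10}
\]
for some $f$ with $\nu(f,P,\pi)>0$, and
\[
 \max_{\inner ff=1}\nu(f,P',\pi)\le\frac{15}{\eps^2k}\,\max_{\inner ff=1}\nu(f,P,\pi).
\]
\end{thm}

\begin{proof}
Put $N=2^{k+1}$, $\alpha=\eps/4$, $t_i=\alpha^24^{-i}$ for $1\le i\le k$, and $\tau=\sum_it_i\le1/48$. For $x\in\mathbb Z_{2N}$, let $|x|\in\{0,\dotsc,N\}$ be its cyclic distance from $0$. The states are the path $0,\dotsc,N$ and the leaves $(x,i)$ with $x\in\mathbb Z_{2N}$ and $1\le i\le k$. There are $N+1+2kN\le4^{k+1}$ of them.

At a state $j$ of the path, both chains choose $x=\pm j$ with a fair coin. They then move to $|x+1|$ or $|x-1|$ with probability $(1-\tau)/2$ each. With probability $t_i$ they move instead to a leaf, which is $(x,i)$ for $P$ and $(x+2^i,i)$ for $P'$. From the leaf $(x,i)$, the chain $P$ moves to $|x|$ and the chain $P'$ moves to $|x+2^i|$. Both are irreducible and preserve the measure with mass $\#\{x:|x|=j\}$ at $j$ and mass $t_i$ at $(x,i)$. Moreover, $P$ is a tree chain.

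Write $\varpi=3.14\ldots$ for the circle constant, and let $\theta=m\varpi/N$ with $0\le m\le N$. Consider the function $\cos j\theta$ on the path, and the functions $t_i^{-1/2}\cos x\theta$ and $t_i^{-1/2}\sin x\theta$ on the leaves of type $i$, all extended by zero. The sines are omitted when $m=0$ or $m=N$. For a fixed $\theta$ these functions have equal norms, and as $\theta$ varies they form an orthogonal basis. On their span for a fixed $\theta$,
\[
 P=\begin{pmatrix}(1-\tau)\cos\theta&u^T\\u&0\end{pmatrix},\qquad
 P'=\begin{pmatrix}(1-\tau)\cos\theta&(w+s)^T\\w-s&0\end{pmatrix}.
\]
Here $u$ and $w$ have entries $\sqrt{t_i}$ and $\sqrt{t_i}\cos2^i\theta$ in the cosine coordinates, $s$ has entries $\sqrt{t_i}\sin2^i\theta$ in the sine coordinates, and all their other entries vanish.

It suffices to compare the variances on each block, with the basis normalized. For $\theta=0$ the blocks agree and have eigenvalues $1$, $-\tau$ and possibly $0$, so a unit vector has variance at most $1$. For $\theta>0$, put
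\[
 \kappa=(1-\tau)(1-\cos\theta),\qquad\kappa'=\kappa+2|s|^2 .
\]
Let $f$ have path coordinate $\phi$ and leaf coordinates $\psi$. Solving the Poisson equations, with $|w|^2+|s|^2=|u|^2=\tau$, gives the variances
\begin{equation}\label{blocks}
 \nu=|\psi|^2-\phi^2+\frac{2(\phi+u^T\psi)^2}\kappa,\qquad
 \nu'=|\psi|^2-\phi^2+\frac{2(\phi+w^T\psi)^2-2(s^T\psi)^2}{\kappa'} .
\end{equation}

We first bound the loss. Put $d=u-w$ and $\beta=1/(1-\tau)\le48/47$. The identity $\sin^4x=\sin^2x-\frac14\sin^22x$ makes the following sum telescope:
\begin{equation}\label{second}
 |d|^2=\alpha^2\sum_{i=0}^{k-1}4^{-i}\sin^42^i\theta\le\alpha^2\sin^2\theta=\alpha^2\beta\kappa(1+\cos\theta).
\end{equation}
Change variables to $y=\phi+u^T\psi$ and $\eta=\psi+\phi u$, so that $\phi=\beta(y-u^T\eta)$. With $Y=|y|\sqrt{(1+\cos\theta)/\kappa}$, we get
\[
 \nu=|\eta|^2+\beta(u^T\eta)^2+Y^2\ge|\eta|^2+Y^2 .
\]
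Put $\rho=\beta u^Td\in[0,2\beta\tau]$ and $e=d+\rho u$. Then $\phi+w^T\psi=(1+\rho)y-e^T\eta$, where $1+\rho\le\beta^2$ and $|e|\le\beta|d|$. Also $\kappa'=\kappa+4\rho/\beta-2|d|^2$ and $\kappa\le2/\beta$, so
\[
 (1+\rho)^2\kappa-\kappa'\le\rho^2\kappa+2|d|^2\le2\beta|d|^2 .
\]
Using $\kappa'\ge\kappa$ and then \eqref{second}, we conclude that
\begin{align*}
 \nu'-\nu&\le\frac{2\big((1+\rho)y-e^T\eta\big)^2}{\kappa'}-\frac{2y^2}\kappa
 \le\frac{4\beta|d|^2y^2}{\kappa^2}+\frac{4\beta^3|d|\,|y|\,|\eta|}\kappa+\frac{2\beta^2|d|^2|\eta|^2}\kappa\\
 &\le\beta^4\big(4\alpha^2Y^2+4\alpha Y|\eta|+4\alpha^2|\eta|^2\big)\le3\beta^4\alpha\,\nu\le\eps\nu .
\end{align*}

We turn to the gain. At least $k+1-m$ indices $i$ satisfy $2^im\le2^k$, and each has $\sin2^i\theta\ge2^{i+1}m/N$. Therefore
\begin{equation}\label{first}
 \kappa'-\kappa\ge\frac{\eps^2\max(0,k+1-m)}{2N^2}.
\end{equation}
Take $m=1$, $\phi=1$ and $\psi=0$. Then $\kappa\le5/N^2$, so $\nu=2/\kappa-1\ge N^2/3$ and $\nu'/\nu\le\kappa/\kappa'\le(1+\eps^2k/10)^{-1}$. This is the first assertion.

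For every $m\ge1$ we have $\kappa\ge m/N^2$, so \eqref{first} gives $\kappa'\ge\eps^2k/(2N^2)$. By \eqref{blocks}, every unit vector has
\[
 \nu'\le1+\frac{4(1+\tau)N^2}{\eps^2k}\le\frac{5N^2}{\eps^2k}.
\]
Comparing this with $N^2/3$ proves the second assertion.
\end{proof}

\begin{cor}
Let $n\to\infty$ and $\eps=\eps_n\in(0,1]$.
\begin{enumerate}[1.]
 \item If $\eps\log n\,(\log\log n)^3\to0$, then $\Gamma(n,\eps)/\eps\to3$.
 \item If $\eps\to0$ and $\eps\log n\to\infty$, then $\Gamma(n,\eps)/\eps\to\infty$.
 \item If $\eps^2\log n\to\infty$, then $\Gamma(n,\eps)\to1$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case $\omega\to0$, so the claim follows from Theorem~\ref{T1}, Theorem~\ref{T2} and $\Gamma(n,\eps)\ge\Gamma(5,\eps)$. For the other two, Theorem~\ref{T3} with $k=\lfloor\log_4n\rfloor-1$ gives $\Gamma(n,\eps)\ge\eps^2k/(10+\eps^2k)$.
\end{proof}

\begin{rmk}
Theorem~\ref{T1} does not extend to all chains that cannot be uniformly improved. Let $m\ge2$. Let an excursion of $P$ from $0$ visit each of $1,\dotsc,m$ independently with probability $1/m$, in increasing order. Each visit count has the least variance possible for an integer variable with mean $1/m$. A positive semi-definite matrix with non-positive diagonal is zero, so by Lemma~\ref{Lvar} no chain is uniformly better than $P$. Yet the chain whose excursions visit exactly one of $1,\dotsc,m$, chosen uniformly, has loss at most $1/(m-1)$ and gain $1$.
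\end{rmk}

\section{Conclusion}

The theorem of \cite{WC} has a quantitative form with a sharp constant. For a tree chain on $n$ states, a loss of $\eps$ allows a gain of at most about $3\eps$, provided $\eps$ is small compared with $1/(\log n\,(\log\log n)^3)$. No bound proportional to $\eps$ holds once $1/\log n\ll\eps\ll1$, and for fixed $\eps$ the worst-case variance can be divided by an arbitrarily large factor on suitable large trees.

Two questions remain open. We do not know whether the factors $\log\log n$ are needed. We also have no upper bound matching the gain of order $\eps^2\log n$ in Theorem~\ref{T3} when $\eps$ lies between $1/\log n$ and $1/\sqrt{\log n}$.

\end{document}
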